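\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\erm}{\mathrm{erm}}

\title{Uninformative Examples and\\ a Short Proof of Risk Nonmonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A learning curve records how the expected risk of a learner depends on the size of its training set. Loog, Viering, and Mey proved that this curve can go up at any sample size for linear models that minimize the empirical squared, absolute, or hinge loss. We give a short proof of their theorem that treats the three losses at once. It combines convexity with a one-line counting inequality. It takes no derivatives or limits, and it needs no formula for the minimizer. The proof yields an explicit distribution on four points whose learning curve increases strictly from the first training example up to any prescribed size. The same four points show that the theorem holds for every way of choosing among tied minimizers. We also shorten the proof of the companion result on estimating a normal variance.
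\end{abstract}

\section{Introduction}

Learning curves tell us what a learner gains from additional training data. When the learner is evaluated with the same loss that it minimizes during training, one might expect this gain to be nonnegative on average, at least beyond some sample size. Loog, Viering, and Mey \cite{lvm} showed that there need not be such a size. Their main result, Theorem~2 in \cite{lvm}, concerns linear empirical risk minimizers under the squared, absolute, and hinge loss. However large the training set, there is a distribution for which one more example raises the expected risk.

There is an elementary reason for this. A linear model without intercept learns nothing from an example whose input is zero. If it sees only such examples, the minimum-norm solution is the zero vector. Now suppose that the inputs have mean zero and that the output is constant. By convexity, the zero vector is then an \emph{optimal} hypothesis, so an example with a nonzero input can only make matters worse. If such examples are rare, the chance of having met one grows almost in proportion to the sample size, and so does the excess risk.

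Section \ref{sect:rm} recalls the definitions. Section \ref{sect:th} turns the above observation into an inequality, from which the theorem follows in full. It also covers arbitrary tie-breaking and variance estimation. The proofs are in the appendix and use no result from \cite{lvm}. Section \ref{sect:exp} works out one learning curve exactly, and Section \ref{sect:conc} discusses the scope of the argument. We begin, in Section \ref{sect:related}, with the earlier work and the ideas that we take from it.

\section{Prior Work and How Ours Relates to It}\label{sect:related}

We first mention results that guarantee monotonicity and then turn to counterexamples. A broader overview is given by Loog and Viering \cite{survey}.

\subsection{Guarantees of Monotonic Behavior}

Viering et al.~\cite{open} posed the monotonicity of learning as an open problem. Mhammedi \cite{mhammedi} constructs consistent learners that are monotonic with high probability. For the zero-one loss, Pestov \cite{pestov} gives a universally consistent rule that is monotonic in expectation, and Bousquet et al.~\cite{bousquet} convert any classification rule into a monotonic one with similar performance. Sellke and Yin \cite{sellke} prove monotonicity of maximum likelihood for several correctly specified models, including Gaussians with unknown covariance. These works either change the learner or restrict the distribution. The theorem considered here allows neither.

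\subsection{Known Examples of Nonmonotonic Behavior}

The closest work is \cite{lvm}, which contains the only proof of the full theorem that we know of. That proof uses a distribution on two points. It writes the expected risk as a binomial sum, differentiates with respect to the probability of the rare point, and lets this probability go to zero. The resulting criterion is then checked loss by loss. The squared loss calls for the closed-form minimizer and a second limit, the absolute loss calls for a weighted median, and the hinge loss is reduced to the absolute loss. Chen et al.~\cite{chen} later explained two of the experimental curves in \cite{lvm}, and showed that the one for the absolute loss oscillates indefinitely (see the account in \cite{survey}).

Several of our ingredients have precedents. Making some points rare is the central device of \cite{lvm}. Nakkiran et al.~\cite{nakkiran} use a rare coordinate carrying pure noise to show that optimally tuned ridge regression can be worse with two examples than with one. That a learner which starts out optimal can only lose from data is the point of the fair-coin example of Gr\"unwald and Kot{\l}owski \cite{gk}, also discussed in \cite{survey}. Gr\"unwald and van Ommen \cite{gvo} mix a point mass at the origin into a regression problem to expose a failure of Bayesian inference. Finally, averaging over the deletion of one example is the classical leave-one-out argument, used for instance in \cite{hlw}.

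Our contribution is to combine these ideas into an inequality between consecutive points of a learning curve. This simplifies the proof in three ways. First, counting replaces the binomial sum and its derivative. Second, one convexity argument replaces the three separate minimization problems. Third, no limits remain: the support is fixed in advance, and the probabilities are explicit.

\section{Risk Monotonicity}\label{sect:rm}

The setting and the definitions in this section are those of \cite{lvm}.

\subsection{Preliminaries}

Consider a domain $\mcZ$, a hypothesis class $\mcH$, and a loss $\ell:\mcZ\times\mcH\to\bbR$. Under a distribution $D$ on $\mcZ$, a hypothesis $h$ has risk $R_D(h):=\bbE_{z\sim D}\ell(z,h)$. A learner $A$ assigns a hypothesis to every sample $S_n=(z_1,\ldots,z_n)$, where $n\in\bbN:=\{1,2,\ldots\}$. It is an empirical risk minimizer if $A(S_n)$ minimizes $\frac1n\sum_{i=1}^n\ell(z_i,h)$ over $h\in\mcH$. Its learning curve under $D$ is
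\begin{equation}
L_n:=\bbE_{S_n\sim D^n}R_D(A(S_n)).
\end{equation}
All our distributions have finite support, so all expectations are finite sums.

\subsection{Two Degrees of Monotonicity}

The first notion concerns a single sample size.
\begin{definition}[local monotonicity]
We call $A$ locally $(\mcZ,\ell,n)$-monotonic if $L_{n+1}\le L_n$ under every distribution on $\mcZ$.
\end{definition}
The second asks for good behavior from some size onward.
\begin{definition}[weak monotonicity]
We call $A$ weakly $(\mcZ,\ell,N)$-monotonic if it is locally $(\mcZ,\ell,n)$-monotonic for every $n\ge N$.
\end{definition}

\section{Theoretical Results}\label{sect:th}

We start with a lemma on general learners and then apply it to linear models. Lemma \ref{lemma:count} and Theorem \ref{th:main} together give the main theorem of \cite{lvm}. The two later theorems are complements and are not needed for it.

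\subsection{Learners that Ignore a Point}

Suppose that one point of the domain has no influence on the learner, and that the learner is optimal for as long as it sees nothing else. If this point is frequent, the excess risk has to grow.

\begin{lemma}\label{lemma:count}
Let $D$ have finite support, let $o$ be a point with probability $p>0$, and let $h^*$ minimize $R_D$. Assume that
\begin{enumerate}
\item[(i)] $A$ returns $h^*$ on every sample that consists only of copies of $o$;
\item[(ii)] deleting a copy of $o$ from a sample of size at least two does not change the output of $A$.
\end{enumerate}
Then the expected excess risk $E_n:=L_n-R_D(h^*)$ satisfies, for all $n\in\bbN$,
\begin{equation}\label{eq:growth}
E_{n+1}\ge p\,\frac{n+1}{n}\,E_n.
\end{equation}
\end{lemma}

In particular, the curve goes up at $n$ as soon as $E_n>0$ and $p>\frac{n}{n+1}$.

\subsection{Learners that Get Worse}

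\paragraph{Linear models with the squared, absolute, or hinge loss.}
Let $\mcZ=\mcX\times\mcY\subset\bbR^d\times\bbR$ and $\mcH=\bbR^d$. At $z=(x,y)$, the three losses are
\[
(x^Th-y)^2,\qquad |x^Th-y|,\qquad \max(0,1-yx^Th),
\]
where $\mcY=\{-1,+1\}$ in the last case. The empirical risk is nonnegative, convex, and either quadratic or piecewise linear, so its minimizers form a nonempty closed convex set. As in \cite{lvm}, the learner $A_{\erm}$ returns the element of this set with the smallest norm.

\begin{theorem}\label{th:main}
Let $\ell$ be the squared, absolute, or hinge loss. Suppose that $\mcY$ has a nonzero element and that $\mcX$ includes an open ball containing the origin. Then, for every $N\in\bbN$, there is a distribution on four points of $\mcZ$ under which the learning curve of $A_{\erm}$ satisfies
\[
L_1<L_2<\cdots<L_{N+1}.
\]
Hence there is no $N$ for which $A_{\erm}$ is locally or weakly $(\mcZ,\ell,N)$-monotonic.
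\end{theorem}

The conclusion on weak monotonicity is Theorem~2 of \cite{lvm}. Our four points share a nonzero output and have the inputs $0$, $v$, $2v$, and $-3v$ for some $v\ne0$. Each of the last three gets probability $q$, and any $q$ with $0<3q<\frac{1}{N+1}$ will do.

\begin{remark}
The proof uses only that the loss, as a function of the prediction, is convex, nonnegative, zero at the true output, and positive at zero. It therefore also applies to the Huber loss, the quantile losses, and the squared hinge loss.
\end{remark}

\paragraph{Linear models with arbitrary tie-breaking.}
Condition (i) of the lemma holds because $A_{\erm}$ selects the minimum-norm solution. The failure of weak monotonicity does not depend on this convention. Whatever a learner returns on a sample with only zero inputs, its predictions on our four points are close to zero once $v$ is short enough.

\begin{theorem}\label{th:ties}
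Under the assumptions of Theorem \ref{th:main}, let $A$ be any empirical risk minimizer. Its choice among tied minimizers may depend on the sample, including its size, in any way. Then there is no $N$ for which $A$ is weakly $(\mcZ,\ell,N)$-monotonic.
\end{theorem}

\paragraph{Estimating the variance of a centered normal distribution.}
We finish with Theorem~3 of \cite{lvm}. Here $\mcZ\subset\bbR$, the hypotheses are the variances $\sigma^2>0$, and the loss is the negative log-likelihood $\frac12\log(2\pi\sigma^2)+\frac{z^2}{2\sigma^2}$. We keep the two-point construction of \cite{lvm}, but tie the position of one point to the probability of the other. A single limit then suffices.

\begin{theorem}\label{th:var}
Suppose that $\mcZ$ includes an open interval containing the origin. Then, for every $N\in\bbN$, there is a distribution on two points of $\mcZ$ under which the maximum likelihood estimate of the variance has $L_1<L_2<\cdots<L_{N+1}$. Hence there is no $N$ for which this learner is weakly $(\mcZ,\ell,N)$-monotonic.
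\end{theorem}

\section{An Exact Illustration}\label{sect:exp}

For the squared loss alone, three points are enough and the whole curve is easily written down. Let $d=1$ and let every output be $1$. Give each of the inputs $-1$ and $+1$ probability $\rho/2$, and give the input $0$ the remaining probability. Then $R_D(h)=1+\rho h^2$. On a sample with $k\ge1$ nonzero inputs, $A_{\erm}$ returns their average, whose second moment is $1/k$. Therefore
\begin{equation}
L_n=1+\rho\sum_{k=1}^n\frac1k\binom nk\rho^k(1-\rho)^{n-k}.
\end{equation}
If $\rho\to0$ and $n\rho\to\lambda$, the scaled excess risk $(L_n-1)/\rho$ tends to $e^{-\lambda}\sum_{k\ge1}\lambda^k/(k\cdot k!)$. Some rounded values of this limit are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\lambda$ & 0.1 & 0.5 & 1 & 1.5 & 2 & 4\\
\midrule
scaled excess risk & 0.093 & 0.346 & 0.485 & 0.517 & 0.499 & 0.324\\
\bottomrule
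\end{tabular}
\end{center}
Lemma \ref{lemma:count} guarantees an increase while $(n+1)\rho<1$, so here it captures the length of the ascent up to a small constant factor.

The example also shows why Theorem \ref{th:main} uses inputs of different lengths. With only the inputs $0$ and $\pm1$, the absolute and hinge risks are constant on $[-1,1]$, and the learner never leaves this interval.

\section{Discussion and Conclusion}\label{sect:conc}

Three facts account for the nonmonotonicity of linear empirical risk minimizers. The learner ignores zero inputs, its default hypothesis can be optimal, and it fits a lone informative example exactly. Beyond these facts, the form of the loss is immaterial.

Our distribution and that of \cite{lvm} prove the same theorem, and both depend on $N$, but they are instructive in different ways. Ours has an atom at the origin, as the assumptions of the theorem permit. Even a large sample is then often underdetermined, and the ascent can be read as small-sample overfitting stretched along the sample size axis. The example in \cite{lvm} has only nonzero inputs. It therefore shows something that the statement of the theorem does not record: in one dimension, the risk can go up even though every training set has full rank. Our construction does not address that further point.

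The absence of an intercept, which the theorem assumes, is what makes condition (ii) of Lemma \ref{lemma:count} hold. With an intercept, an example at the origin does influence the fit. It would be interesting to know whether an approximate version of the counting inequality can handle that case as briefly.

\appendix

\section*{Proofs}

\subsection*{Lemma \ref{lemma:count}}

Put $e(S):=R_D(A(S))-R_D(h^*)\ge0$. Let $S=(z_1,\ldots,z_{n+1})$ contain $k$ copies of $o$, and let $S^{-i}$ be $S$ with $z_i$ deleted. Then
\begin{equation}
\sum_{i=1}^{n+1}\mathbf{1}[z_i=o]\,e(S^{-i})=k\,e(S)\le n\,e(S).
\end{equation}
The equality follows from (ii). The inequality holds because either $k\le n$ or, by (i), $e(S)=0$. Now let $S\sim D^{n+1}$. Since $z_i$ is independent of $S^{-i}\sim D^n$, taking expectations gives $(n+1)\,p\,E_n\le n\,E_{n+1}$.\hfill$\square$

\subsection*{Theorem \ref{th:main}}

Fix a nonzero $y\in\mcY$ and write $\ell((x,y),h)=\varphi(x^Th)$. For each of the three losses, $\varphi$ is convex and nonnegative, with $\varphi(y)=0<\varphi(0)$. Choose $v\ne0$ such that $v,2v,-3v\in\mcX$. For $0<q<\frac13$, let $D$ give probability $q$ to each of $a:=(v,y)$, $(2v,y)$, and $(-3v,y)$, and probability $p:=1-3q$ to $o:=(0,y)$. Then
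\begin{equation}\label{eq:risk}
R_D(h)=\varphi(0)+q\,g(v^Th),\qquad g(t):=\varphi(t)+\varphi(2t)+\varphi(-3t)-3\varphi(0).
\end{equation}
Since $t$, $2t$, and $-3t$ average to zero, convexity gives $g\ge0=g(0)$. So $h^*=0$ minimizes the risk. Convexity also gives $4\varphi(0)\le3\varphi(t)+\varphi(-3t)$, and therefore
\begin{equation}\label{eq:fit}
\varphi(t)=0\quad\Longrightarrow\quad g(t)\ge\varphi(0)>0.
\end{equation}
The sample $(a,\ldots,a)$ has positive probability, and on it the learner attains $\varphi(v^Th)=0$. By \eqref{eq:fit}, we thus have $E_n>0$ for every $n$.

The loss at $o$ is the same for every $h$. Deleting a copy of $o$ therefore leaves the set of empirical risk minimizers unchanged. On $(o,\ldots,o)$ this set is $\bbR^d$, whose element of smallest norm is $h^*=0$. So Lemma \ref{lemma:count} applies. Taking $3q<\frac1{N+1}$ makes $p>\frac{n}{n+1}$ for all $n\le N$, and \eqref{eq:growth} yields $E_{n+1}>E_n$, that is, $L_{n+1}>L_n$.\hfill$\square$

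\subsection*{Theorem \ref{th:ties}}

Fix $N$ and keep the notation of the previous proof. Let $h_N$ be the output of $A$ on $N$ copies of $o$. This vector does not depend on $v$. Since $g$ is continuous and $g(0)=0$, we can take $v\neq0$ so short that $g(v^Th_N)<\varphi(0)/9$. Put $G(S):=g(v^TA(S))\ge0$. By \eqref{eq:risk}, we have $L_n=\varphi(0)+q\bbE G(S_n)$.

For an integer $m>N$, set $q=\frac1{3m}$. The probability that $S_m$ consists of one copy of $a$ and $m-1$ copies of $o$ is
\[
mq(1-3q)^{m-1}=\frac13\Bigl(1-\frac1m\Bigr)^{m-1}>\frac1{3e}>\frac19.
\]
On such a sample, every empirical risk minimizer has $\varphi(v^Th)=0$. So \eqref{eq:fit} gives $\bbE G(S_m)>\varphi(0)/9$.

On the other hand, $S_N$ ranges over $4^N$ fixed samples, and it equals $(o,\ldots,o)$ with a probability that tends to one as $m\to\infty$. Hence $\bbE G(S_N)\to g(v^Th_N)<\varphi(0)/9$. For large $m$, the distribution with $q=\frac1{3m}$ therefore has $L_m>L_N$. It follows that $L_{n+1}>L_n$ for some $n$ with $N\le n<m$.\hfill$\square$

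\subsection*{Theorem \ref{th:var}}

Fix $a>0$ with $(0,a]\subset\mcZ$. For $0<q<1$, let $D$ give probability $q$ to $a$ and probability $1-q$ to $a\sqrt q$. Write the estimate $\frac1n\sum_{i=1}^n z_i^2$ as $a^2s_n$. Its risk is $\frac12\log(2\pi a^2)+\frac12r(s_n)$, where
\[
r(s):=\log s+\frac{q(2-q)}{s}.
\]
We always have $s_n\ge q$, and for $s\ge q$ the second term of $r(s)$ lies in $[0,2]$.

If the sample does not contain $a$, then $s_n=q$. With the remaining probability $1-(1-q)^n$, we have $\frac1n\le s_n\le1$, and so $|r(s_n)-r(q)-\log(1/q)|\le2+\log n$. For every fixed $n$, it follows that
\[
\lim_{q\to0}\frac{\bbE r(s_n)-r(q)}{q\log(1/q)}=\lim_{q\to0}\frac{1-(1-q)^n}{q}=n.
\]
Since $r(q)$ does not depend on $n$, every sufficiently small $q$ gives $L_1<L_2<\cdots<L_{N+1}$.\hfill$\square$

\end{document}
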